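# Estimating an endpoint with high order moments of a noisy matrix: a phase transition in the Weibull domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the right endpoint $\theta$ of a random variable $X$ when the sample is the spectrum of a symmetric matrix, observed in Gaussian orthogonal noise of known level $\sigma$. Under a Hall-type condition on the density, with Weibull index $\alpha$ and second order exponent $\beta$, we determine the local minimax rate for every $\sigma>0$. If $\sigma^2\,\mathbb E(\theta-X)^{-2}<1$, it is the noise-free rate $n^{-(1+\beta)/(\alpha+2\beta)}$, and a corrected high order moments estimator attains it. Otherwise, and in particular whenever $\alpha\le2$, it is $(\ln n)^{-2(1+\beta)}$, and it is attained without knowledge of $\alpha$ or $\beta$. The lower bound comes from a stochastic representation of the power of a test at a complex value of one eigenvalue.

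**AMS Subject Classifications:** 62G32, 62C20, 60B20.

**Keywords:** Endpoint estimation, high order moments, free deconvolution, minimax rate, phase transition.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from the distribution $F$ of a random variable $X$ with unknown finite right endpoint $\theta$. Writing $\widehat\mu_p=n^{-1}\sum_ie^{pX_i}$, Girard *et al.* (2012) estimate $\theta$ by
$$\widehat\theta_n=\frac1a\left\{\ln\frac{\widehat\mu_{p_n}}{\widehat\mu_{p_n+1}}-\ln\frac{\widehat\mu_{(a+1)p_n}}{\widehat\mu_{(a+1)(p_n+1)}}\right\},\qquad a>0,\quad p_n\to\infty.\tag{1}$$
Unlike the estimators of Hall (1982) or Aarssen and de Haan (1994), this one needs no order statistics, only four sums. It may therefore be usable when no individual $X_i$ is available. We examine this for eigenvalues, where the sums are traces. The observation is the $n\times n$ matrix
$$Y=U\,\mathrm{diag}(X_1,\dots,X_n)\,U^t+\sigma W.\tag{2}$$
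Here $\sigma>0$ is known, $U$ is an unobserved uniformly distributed orthogonal matrix, and $W$ is symmetric with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/n)$, $i\le j$. The sample, $U$ and $W$ are independent. The operator norm of the noise is close to $2\sigma$, so it does not vanish.

Recovering $F$ from $Y$ is known as free deconvolution. Lolas and Ying (2021) prove consistency. Maïda *et al.* (2020) and Tarrago (2020) treat the Hermitian analogue by reducing it to a deconvolution by a Cauchy law, which is severely ill-posed. Thépaut and Verzelen (2021) obtain minimax bounds for Schatten norms in a rectangular model. Endpoint estimators under scalar Gaussian errors converge logarithmically (Goldenshluger and Tsybakov, 2004; Leng *et al.*, 2019), and one might expect the same in (2).

We show that the answer depends on
$$I(F):=\mathbb E(\theta-X)^{-2}\in(0,\infty].$$
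If the density at $\theta-t$ is $c\alpha t^{\alpha-1}(1+\mathrm O(t^\beta))$, the minimax rate over a small neighborhood of $F$ is
$$n^{-(1+\beta)/(\alpha+2\beta)}\ \text{ if }\sigma^2I(F)<1,\qquad(\ln n)^{-2(1+\beta)}\ \text{ if }\sigma^2I(F)\ge1.\tag{3}$$
The threshold itself is known in random matrix theory. For Jacobi-type densities, Lee and Schnelli (2016) show that it separates Weibull from Gaussian fluctuations of the largest eigenvalue of $Y$, around a limit which differs from $\theta$ and depends on $F$. Theirs is the closest earlier result. Our contribution is to prove that this threshold governs what any estimator can achieve, and to find the optimal rate on both sides.

The estimators are built on corrected moments. Let $W'$ be an independent copy of $W$. For an entire function $g$, real on $\mathbb R$ and of at most exponential growth, set
$$\widetilde\mu(g):=\frac1n\,\mathbb E\left[\mathrm{tr}\,g(Y+i\sigma W')\mid Y\right].\tag{4}$$
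This is a real, conditionally unbiased estimator of $\widehat\mu(g):=n^{-1}\sum_ig(X_i)$. It depends only on the eigenvalues of $Y$, so our upper bounds also hold for any fixed $U$. We write $\widetilde\mu_p$ when $g(x)=e^{px}$. The estimator $\widetilde\theta_n$ is defined by (1) with $\widetilde\mu$ in place of $\widehat\mu$, and is set to $0$ if one of the four moments is not positive.

Several tools are borrowed. Unbiased spectral moments are used by Kong and Valiant (2017) and Thépaut and Verzelen (2021), and (4) inverts the transform of Bargmann (1961). Lower bounds by moment matching go back to Lepski *et al.* (1999). Thépaut and Verzelen (2021) combine them with a reduction to rank one, for signals which are small throughout compared to the noise. To reach the exact threshold with an arbitrary spectrum, we combine a complex change of measure with the method of characteristics (Pastur, 1972; Huang and Landon, 2019).

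Section 2 contains the theorems, ending with the precise form of (3). Examples are given in Section 3, and the lemmas are proved in the Appendix.

## 2 Main results

Throughout, $T=\theta-X$, $\overline F=1-F$, and $C$ is a constant which may change from line to line. We begin with the two conditions used by Girard *et al.* (2012). The first one describes the Weibull domain of attraction.

$(A_1)$ $\overline F(\theta-t)=t^\alpha L(1/t)$ for $t>0$, with $\alpha>0$ and $L$ slowly varying at infinity.

$(A_2)$ $L(x)$ is proportional to $\exp\int_1^x\eta(t)t^{-1}dt$. The function $\eta\not\equiv0$ is bounded, $C^1$ and ultimately monotonic with limit $0$, $|\eta'|$ is regularly varying, and $x\eta'(x)/\eta(x)\to\nu\le0$.

Put $k_n=n\overline F(\theta-1/p_n)$ and $v_n=p_n\sqrt{k_n}$. Their Theorem 3 states that, under $(A_1)$ and $(A_2)$, if $k_n\to\infty$ and $k_n\eta^2(p_n)\to0$, then $v_n(\widehat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,V(\alpha,a))$, where
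$$V(\alpha,a)=\frac{\alpha+1}{a^2\,\Gamma(\alpha)}\left[\frac{1+(a+1)^\alpha}{2^{\alpha+2}}-2\frac{(a+1)^{\alpha+1}}{(a+2)^{\alpha+2}}\right].$$
Below the threshold, the noise changes neither the rate nor the variance.

**Theorem 1.** *Assume $(A_1)$ and $\sigma^2I(F)<1$. If $p_n\to\infty$ and $k_n\to\infty$, then*
$$v_n(\widetilde\theta_n-\widehat\theta_n)=\mathrm O_{\mathbb P}(k_n^{-1/2}).$$
*If moreover $(A_2)$ holds and $k_n\eta^2(p_n)\to0$, then $v_n(\widetilde\theta_n-\theta)\xrightarrow{d}\mathcal N(0,V(\alpha,a))$.*

**Proof.** Write $p=p_n$. For $u\in\{1,a+1\}$, let
$$m_u=\mathbb E\,e^{-upT},\qquad d_u=\mathbb E\left[e^{-upT}(1-e^{-uT})\right].$$
Hats denote the empirical versions, and tildes the versions given by (4). Then
$$\widehat\theta_n-\theta=\frac1a\left\{\ln\left(1-\frac{\widehat d_{a+1}}{\widehat m_{a+1}}\right)-\ln\left(1-\frac{\widehat d_1}{\widehat m_1}\right)\right\},\tag{5}$$
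and likewise with tildes.

Karamata's theorem (Bingham *et al.*, 1987, Section 1.7) shows that $m_u$ has exact order $k_n/n$. Since $\mathrm{Var}(\widehat m_u)\le m_u/n$, we get $\widehat m_u/m_u\xrightarrow{\mathbb P}1$. Also $d_u\le Cp^{-1}\mathbb E\,e^{-upT/2}$, so $\widehat d_u=\mathrm O_{\mathbb P}(k_n/(np))$.

Fix $\rho\in(\sigma^2I(F),1)$. With probability tending to one, $\sigma^2n^{-1}\sum_i(\theta-X_i)^{-2}\le\rho$. Markov's inequality gives $p^2/n\le I(F)/k_n\to0$. Lemma 2(i), applied conditionally on the sample, therefore yields
$$\widetilde m_u-\widehat m_u=\mathrm O_{\mathbb P}(1/n),\qquad\widetilde d_u-\widehat d_u=\mathrm O_{\mathbb P}(1/(np)).$$
Hence the four corrected moments are positive with probability tending to one, and $\widetilde d_u/\widetilde m_u-\widehat d_u/\widehat m_u=\mathrm O_{\mathbb P}(1/(pk_n))$. The first claim follows from (5), and the second from the result quoted above. ■

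For uniform statements we use a Hall-type condition. Fix $\alpha,\beta>0$. Let $\mathcal H(C_0,t_0)$ be the set of distributions $G$ with a finite endpoint $\theta_G$, whose restriction to $[\theta_G-t_0,\theta_G]$ has a density $f_G$ such that, for some $c_G>0$,
$$\left|\frac{f_G(\theta_G-t)}{c_G\,\alpha\,t^{\alpha-1}}-1\right|\le C_0t^\beta,\qquad0<t\le t_0.\tag{6}$$

$(A_3)$ $F\in\mathcal H(C_0,t_0)$ for some $C_0,t_0>0$.

With $c=c_F$, $d_L$ the Lévy distance and $0<\delta\le c/2$, define
$$\mathcal V_\delta=\left\{G\in\mathcal H(2C_0,t_0/2):\ |\theta_G-\theta|+|c_G-c|+d_L(G,F)\le\delta\right\}.$$
Uniformly in $G\in\mathcal V_\delta$ and $t>0$,
$$\overline G(\theta_G-t)=c_Gt^\alpha+\mathrm O(t^{\alpha+\beta}).\tag{7}$$

For arbitrary $\sigma$, we replace the exponential weight by one which grows more slowly in the complex plane. This permits an order $p$ of size $(\ln n)^2$. The gain is analogous to that of the Lanczos method over the power method (see Kuczyński and Woźniakowski, 1992).

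Let $\psi$ be the Fourier transform of a nonzero, real, even, smooth function supported in $[-1/2,1/2]$, and put
$$\varphi(u)=\int_u^\infty\psi(\sqrt v)^2\,dv,\qquad K(u)=-u\,\varphi(u).$$
Both functions are entire, and $\varphi$ is positive and strictly decreasing on $\mathbb R$. The Schwartz function $w\mapsto\varphi(w^2)$ has derivative $-2w\psi(w)^2$, so its Fourier transform is supported in $[-1,1]$. By the Paley–Wiener bound, for every $m$,
$$|K(\zeta)|+|K'(\zeta)|\le C_m(1+|\zeta|)^{-m}e^{|\mathrm{Im}\sqrt\zeta|},\qquad\zeta\in\mathbb C.\tag{8}$$
Let $g_{b,p}(x)=K(p(b-x))$, $\varepsilon_n=e^{-\sqrt{\ln n}}$ and $\ell_n=(\ln n)^2/(24\sigma)$. With $\max\emptyset=0$, define
$$\widetilde b(p)=\max\left\{b\in\varepsilon_n\mathbb Z:\ |b|\le1/\varepsilon_n,\ \widetilde\mu(g_{b,p})>\varepsilon_n\right\},\qquad\check\theta_n=2\,\widetilde b(2\ell_n)-\widetilde b(\ell_n).$$
As in (1), two orders are combined to remove the leading bias.

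**Theorem 2.** *Let $\sigma>0$ be arbitrary.*

*(i) Under $(A_1)$, $\check\theta_n-\theta=\mathrm o_{\mathbb P}((\ln n)^{-2})$.*

*(ii) Under $(A_3)$, $\check\theta_n-\theta_G=\mathrm O_{\mathbb P}((\ln n)^{-2(1+\beta)})$ uniformly in $G\in\mathcal V_\delta$.*

*(iii) Under $(A_1)$, $\int_0^{\sqrt{\ln n}}v\,e^{-v\check\theta_n}\,\widetilde\mu_v\,dv\xrightarrow{\mathbb P}I(F)$, whether $I(F)$ is finite or not.*

**Proof.** Let $p\in\{\ell_n,2\ell_n\}$ and $S(b)=\mathbb E\,g_{b,p}(X)$. For $b\ge\theta-\sigma$, (8) gives $|g_{b,p}(X)|\le Ce^{\sqrt{p\sigma}}\le Cn^{3/10}$. With Lemma 2(ii), this shows that $\widetilde\mu(g_{b,p})-S(b)$ has $L^2$ norm at most $Cn^{-1/5}$. The grid has $\mathrm O(\varepsilon_n^{-2})$ points. So, with probability tending to one uniformly in $F$,
$$|\widetilde\mu(g_{b,p})-S(b)|\le\varepsilon_n\quad\text{at all grid points }b\ge\theta-\sigma.\tag{9}$$

We now locate the last sign change of $S$. Clearly $S(b)\le0$ for $b\ge\theta$. For $s$ in a compact set, integration by parts and (8) give
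$$\frac{S(\theta-s/p)}{\overline F(\theta-1/p)}=-\int_0^\infty K'(u-s)\frac{\overline F(\theta-u/p)}{\overline F(\theta-1/p)}\,du=\Psi(s)+\mathrm O(\omega(p)),$$
where, for a large fixed $m$,
$$\Psi(s)=\alpha\int_0^\infty K(u-s)u^{\alpha-1}du,\qquad\omega(p)=\int_0^\infty\left|\frac{\overline F(\theta-u/p)}{\overline F(\theta-1/p)}-u^\alpha\right|\frac{du}{(1+u)^m}.$$
We have $\Psi(0)<0$ and, for $s>0$,
$$\frac{\Psi(s)}{\alpha s^{\alpha+1}}=\int_0^\infty(1-v)\,\varphi(s(v-1))\,v^{\alpha-1}dv.$$
The right-hand side has derivative $-\int_0^\infty(1-v)^2\varphi'(s(v-1))v^{\alpha-1}dv>0$. It is positive for large $s$, because the contribution of $v>1$ tends to zero while that of $v<1$ is positive and increasing.

Thus $\Psi$ has a unique positive zero $s_\alpha$, and $\Psi(s)/(s-s_\alpha)$ is bounded below by a positive constant on $[0,s_\alpha+1]$. On the event (9), it follows that, for large $n$,
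$$\left|p\,(\theta-\widetilde b(p))-s_\alpha\right|\le C\left(\omega(p)+\frac{\varepsilon_n}{\overline F(\theta-1/p)}+p\,\varepsilon_n\right),$$
provided the right-hand side tends to zero. Its last two terms are smaller than any power of $1/p$. Under $(A_1)$, $\omega(p)\to0$ by Potter's bounds and dominated convergence. On $\mathcal V_\delta$, $\omega(p)=\mathrm O(p^{-\beta})$ by (7). The terms in $s_\alpha$ cancel in $\check\theta_n$, which proves (i) and (ii).

By Lemma 2(ii), $e^{-v\theta}\widetilde\mu_v-\mathbb E\,e^{-vT}$ has $L^2$ norm $\mathrm O(n^{-1/2})$, uniformly in $0<v\le\sqrt{\ln n}$. Since $\int_0^\infty v\,\mathbb E\,e^{-vT}dv=I(F)$, (iii) follows from (i). ■

The next result says that, above the threshold, about $\ln n$ moments exhaust what the matrix reveals on the distribution near $\theta$. No regularity of $F$ is needed.

**Theorem 3.** *Assume $\sigma^2I(F)>1$. There exists $r>0$ with the following property. If $F_n\to F$ weakly, and the signed measure $F_n-F$ is supported in $[\theta-r,\theta+r]$ and annihilates the polynomials of degree at most $2\ln n$, then the total variation distance between the laws of $Y$ under $F_n$ and $F$ tends to zero.*

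**Proof.** Both laws have densities invariant under orthogonal conjugation. It is therefore enough to compare the expectations of an invariant function $\Phi$ with values in $[-1,1]$. Let $u$ be the function associated with $\Phi$ before Lemma 3, and let $r$ be given by that lemma. Changing the law of one $X_j$ at a time gives
$$\mathbb E_{F_n}\Phi(Y)-\mathbb E_F\Phi(Y)=\sum_{j=1}^n\mathbb E\int u(\sigma^2,x,B_j)\,d(F_n-F)(x),\tag{10}$$
where $B_j$ is diagonal with independent entries, $j-1$ drawn from $F_n$ and $n-j$ from $F$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each of the two groups. Outside an event of probability at most $4e^{-\sqrt n}$, the spectral distribution of $B_j$ is within Lévy distance $d_L(F_n,F)+2n^{-1/4}$ of $F$. For large $n$, the bound of Lemma 3 holds for all such matrices, since otherwise one could select a sequence contradicting it.

Cauchy's estimates then show that, on $[\theta-r,\theta+r]$, the function $u(\sigma^2,\cdot,B_j)$ is within $Cn^{1/8}2^{-2\ln n}$ of its Taylor polynomial at $\theta$ of degree $\lfloor2\ln n\rfloor$. On the exceptional event we use $|u|\le1$ on the real line. So (10) is bounded in absolute value by $Cn^{9/8-2\ln2}+8ne^{-\sqrt n}$, which tends to zero. ■

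We say that $r_n$ is the minimax rate on $\mathcal V_\delta$ if some estimator has error $\mathrm O_{\mathbb P}(r_n)$ uniformly on $\mathcal V_\delta$ and if, for some $c_0>0$,
$$\liminf_{n\to\infty}\ \inf_{\theta_n^*}\ \sup_{G\in\mathcal V_\delta}\mathbb P_G\left(|\theta_n^*-\theta_G|\ge c_0r_n\right)\ge\frac14,$$
the infimum being over all estimators based on $Y$. Our main result is the following.

**Theorem 4.** *Assume $(A_3)$, and let $\delta>0$ be small enough.*

*(i) If $\sigma^2I(F)<1$, the minimax rate on $\mathcal V_\delta$ is $n^{-(1+\beta)/(\alpha+2\beta)}$. It is attained by $\widetilde\theta_n$ with $p_n=n^{1/(\alpha+2\beta)}$, and observing $X_1,\dots,X_n$ would not improve it.*

*(ii) If $\sigma^2I(F)\ge1$, the minimax rate on $\mathcal V_\delta$ is $(\ln n)^{-2(1+\beta)}$. It is attained by $\check\theta_n$.*

**Proof.** *Upper bounds.* For (ii), this is Theorem 2(ii). In case (i), $I(F)<\infty$ forces $\alpha>2$, so $(\theta_G-X)^{-2}$ is uniformly integrable over $\mathcal V_\delta$. Hence $\sup_{\mathcal V_\delta}\sigma^2I(G)<1$ for small $\delta$, and the weak law of large numbers for this variable is uniform. The proof of Theorem 1 thus gives $\widetilde\theta_n-\widehat\theta_n=\mathrm O_{\mathbb P}(p^{-1-2\beta})$ uniformly, with $p=p_n$.

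By (7), $\mathbb E(Te^{-vT})/\mathbb E(e^{-vT})=\alpha/v+\mathrm O(v^{-1-\beta})$ as $v\to\infty$. Integrating over $[up,u(p+1)]$ yields
$$\ln(1-d_u/m_u)=-\alpha\ln(1+1/p)+\mathrm O(p^{-1-\beta}),$$
whose leading term does not depend on $u$. Moreover $\mathrm{Var}(\widehat m_u)=\mathrm O(p^{-\alpha}/n)$ and $\mathrm{Var}(\widehat d_u)=\mathrm O(p^{-\alpha-2}/n)$. By (5), $\widehat\theta_n-\theta_G=\mathrm O_{\mathbb P}(p^{-1-\beta})$ uniformly, as required.

*Alternatives.* In case (i), let $F_0=F$. In case (ii), let $F_0$ be the law of $\theta-\lambda_0T$ with $\lambda_0<1$ close to $1$, so that $\sigma^2I(F_0)>1$. In both cases $F_0\in\mathcal V_{\delta/2}\cap\mathcal H(C_1,t_1)$, for some $C_1<2C_0$ and $t_1>t_0/2$. Under $F_0$, the density of $T$ on $(0,t_1]$ is $c_1\alpha t^{\alpha-1}(1+e(t))$, with $|e(t)|\le C_1t^\beta$. Fix $r\le t_1$ with $2C_0r^\beta\le1$. In case (ii), take $r$ small enough for Theorem 3 to apply to $F_0$.

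For small $\kappa,h>0$, put $\epsilon=\kappa h^{1+\beta}$ and $\lambda=1-\kappa h^\beta$. We construct a law $G_h$ from $F_0$ in two steps:

1. Replace $T$ by $\epsilon+\lambda T$ whenever $T\le h$. This maps $[0,h]$ onto $[\epsilon,h]$.
2. Add $c_1\alpha\,\pi(t)\,t^{\alpha+\beta-1}$ to the density of $T$. Here $\pi$ is supported in $(h,r]$, $|\pi|\le C\kappa$, and the added function has integral zero.

For small $\kappa$, $G_h$ is a probability distribution with endpoint $\theta-\epsilon$. We check (6) at distance $s$ from this endpoint, with $c_{G_h}=c_1\lambda^{-\alpha}$. For $s\le\lambda h$, the ratio in (6) equals $1+e(s/\lambda)$. For $\lambda h<s\le t_0/2$ and $t=s+\epsilon$, it equals
$$\lambda^\alpha(t/s)^{\alpha-1}\left(1+e(t)+\pi(t)t^\beta\right),\qquad\text{where }1\le t/s\le1/\lambda.$$
In both cases it differs from $1$ by at most $(C_1+C\kappa)s^\beta$. We fix $\kappa$ so small that $G_h\in\mathcal H(2C_0,t_0/2)$ for all small $h$.

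*Lower bound in (i).* Take $\pi=0$, so that $G_h\in\mathcal V_\delta$ for small $h$. The two laws of $T$ differ only on $[0,h]$. There, the square roots of their densities are $\sqrt{c_1\alpha}\,t^{(\alpha-1)/2}$ and $\sqrt{c_1\alpha}\,(t-\epsilon)_+^{(\alpha-1)/2}$, up to $\mathrm O(h^{\beta+(\alpha-1)/2})$. Since $\alpha>2$, the squared Hellinger distance is at most
$$Ch^{\alpha+2\beta}+C\epsilon^2\int_0^ht^{\alpha-3}dt\le Ch^{\alpha+2\beta}.$$
Let $h$ be a small multiple of $n^{-1/(\alpha+2\beta)}$. The two laws of the sample, and hence those of $Y$, are then within total variation distance $1/2$. Under one of them, any estimator errs by at least $\epsilon/2$ with probability at least $1/4$.

*Lower bound in (ii).* Let $k=\lceil2\ln n\rceil$ and $h=r/(32k^2)$. For a polynomial $P$ of degree at most $k$, the first step changes $\mathbb E\,P(T)$ by an amount $\mathcal L(P)$, which is linear in $P$. By Lemma 4,
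$$|\mathcal L(P)|\le C\epsilon h^\alpha\sup_{[0,h]}|P'|\le C\kappa\int_h^r|P(t)|\,t^{\alpha+\beta-1}dt,$$
with $C$ independent of $n$ and $\kappa$. The Hahn–Banach theorem provides $\pi$ with $|\pi|\le C\kappa$ and
$$c_1\alpha\int_h^rP(t)\,\pi(t)\,t^{\alpha+\beta-1}dt=-\mathcal L(P)$$
for all such $P$. The choice $P=1$ shows that $\pi$ is admissible in the second step.

Now $G_h-F_0$ is supported in $[\theta-r,\theta]$ and annihilates the polynomials of degree at most $k$. By the Weierstrass theorem, $G_h\to F_0$ weakly, so $G_h\in\mathcal V_\delta$ for large $n$. By Theorem 3, the total variation distance between the two laws of $Y$ tends to zero. The endpoints differ by $\kappa h^{1+\beta}$, which has order $(\ln n)^{-2(1+\beta)}$. ■

Under $(A_3)$, $I(F)$ is finite exactly when $\alpha>2$. This leads to two situations.

1. If $\alpha>2$, there is a positive critical level $\sigma_c=I(F)^{-1/2}$. Below it, $\widetilde\theta_n$ converges faster than the maximum of the unobserved sample, whose rate is $n^{-1/\alpha}$. The exponent does not deteriorate as $\sigma$ increases to $\sigma_c$, and then the rate becomes logarithmic.
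2. If $\alpha\le2$, the rate is logarithmic for every $\sigma>0$. The sharp endpoints, which are the easiest to estimate from a direct sample, are thus those which tolerate no noise.

By Theorem 2(iii), the regime can be identified consistently from $Y$ when $\sigma\ne\sigma_c$. At $\sigma=\sigma_c$, the lower bound uses the fact that every neighborhood of $F$ contains laws above the threshold. It says nothing about neighborhoods shrinking with $n$.

## 3 Illustration

The critical level has a closed form in the two models considered by Girard *et al.* (2012). The first one is
$$\overline F(x)=\left[1+(-x)^{-\tau_1}\right]^{-\tau_2},\qquad x<0.$$
It satisfies $(A_3)$ with $\alpha=\tau_1\tau_2$ and $\beta=\tau_1$. When $\alpha>2$,
$$I(F)=\frac{\Gamma(1+2/\tau_1)\,\Gamma(\tau_2-2/\tau_1)}{\Gamma(\tau_2)}.$$
Table 1 lists some consequences of Theorem 4.

| $(\tau_1,\tau_2)$ | $\sigma_c$ | Unobserved maximum | Minimax rate, $\sigma<\sigma_c$ | Minimax rate, $\sigma\ge\sigma_c$ |
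|---|---|---|---|---|
| $(1,1)$ | $0$ | $n^{-1}$ | not applicable | $(\ln n)^{-4}$ |
| $(1,3)$ | $1$ | $n^{-1/3}$ | $n^{-2/5}$ | $(\ln n)^{-4}$ |
| $(1,4)$ | $\sqrt3$ | $n^{-1/4}$ | $n^{-1/3}$ | $(\ln n)^{-4}$ |
| $(2,2)$ | $1$ | $n^{-1/4}$ | $n^{-3/8}$ | $(\ln n)^{-6}$ |

Table 1: Critical levels and rates in the first model, for $\sigma>0$.

The second model is $X=-1/(e^Z-1)$, with $Z$ following a Gamma$(2,\lambda)$ law. It satisfies $(A_1)$ and $(A_2)$ but not $(A_3)$, so Theorem 4 does not cover it. For $\lambda=5/2$, one finds $I(F)=184/9$. Theorem 1 then gives the noise-free limit law for all $\sigma<3/\sqrt{184}\approx0.22$.

## References

Aarssen, K., de Haan, L., 1994. On the maximal life span of humans. Math. Popul. Stud. 4(4), 259–281.

Bargmann, V., 1961. On a Hilbert space of analytic functions and an associated integral transform, Part I. Comm. Pure Appl. Math. 14, 187–214.

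Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation, Cambridge University Press.

Girard, S., Guillou, A., Stupfler, G., 2012. Estimating an endpoint with high order moments in the Weibull domain of attraction. Statist. Probab. Lett. 82, 2136–2144.

Goldenshluger, A., Tsybakov, A., 2004. Estimating the endpoint of a distribution in the presence of additive observation errors. Statist. Probab. Lett. 68, 39–49.

Hall, P., 1982. On estimating the endpoint of a distribution. Ann. Statist. 10(2), 556–568.

Huang, J., Landon, B., 2019. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials. Probab. Theory Related Fields 175, 209–253.

Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Statist. 45(5), 2218–2247.

Kuczyński, J., Woźniakowski, H., 1992. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13, 1094–1122.

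Lee, J.O., Schnelli, K., 2016. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. Probab. Theory Related Fields 164, 165–241.

Leng, X., Peng, L., Wang, X., Zhou, C., 2019. Endpoint estimation for observations with normal measurement errors. Extremes 22, 71–96.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Lolas, P., Ying, L., 2021. Shrinkage estimation of functions of large noisy symmetric matrices. arXiv:2106.05183.

Maïda, M., Nguyen, T.D., Pham Ngoc, T.M., Rivoirard, V., Tran, V.C., 2020. Statistical deconvolution of the free Fokker-Planck equation at fixed time. arXiv:2006.11899.

Pastur, L.A., 1972. On the spectrum of random matrices. Theoret. Math. Phys. 10, 67–74.

Pastur, L., Shcherbina, M., 2011. Eigenvalue Distribution of Large Random Matrices, American Mathematical Society.

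Tarrago, P., 2020. Spectral deconvolution of unitarily invariant matrix models. arXiv:2006.09356.

Thépaut, S., Verzelen, N., 2021. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

## 4 Appendix: Auxiliary results

In the first two lemmas, the sample is fixed at $x_1,\dots,x_n\le\theta$, and $N(g)$ is the $L^2$ norm of $\widetilde\mu(g)-\widehat\mu(g)$. By orthogonal invariance we may take $Y=A+\sigma W$, with $A=\mathrm{diag}(x_1,\dots,x_n)$.

**Lemma 1.** *For each $k\ge1$, let $\Gamma_k$ be a contour winding once around every $x_i$, on which*
$$\frac{\sigma^2}n\left(\sum_i|z-x_i|^{-2}+2k\max_i|z-x_i|^{-2}\right)\le q^2.$$
*Then $N(g)\le n^{-1}\sum_{k\ge1}q^k\int_{\Gamma_k}|g'(z)|\,|dz|$.*

**Proof of Lemma 1.** Let $(E_e)$ be a Hilbert–Schmidt orthonormal basis of the real symmetric matrices, multiplied by $\sigma\sqrt{2/n}$, and let $Z=Z(\zeta)=\sum_e\zeta_eE_e$. Then $\sigma(W+iW')=Z(\xi+i\xi')$, with $\xi,\xi'$ independent standard Gaussian vectors.

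Write $R=(z-A)^{-1}$. Expanding $\frac d{ds}\mathrm{tr}\,g(A+sZ)=\mathrm{tr}(g'(A+sZ)Z)$ by Cauchy's formula gives the homogeneous decomposition
$$\mathrm{tr}\,g(A+Z)=n\widehat\mu(g)+\sum_{k\ge1}P_k(\zeta),\qquad P_k=\frac1{2\pi ik}\int_{\Gamma_k}g'(z)\,\mathrm{tr}(RZ)^k\,dz.$$
The growth condition on $g$ allows termwise Gaussian integration.

Averaging over $\xi'$ turns the monomial $(\xi+i\xi')^\gamma$ into the Hermite polynomial $H_\gamma(\xi)$. Hence $nN(g)\le\sum_k\|P_k\|$, where $\|\sum_\gamma c_\gamma\zeta^\gamma\|^2:=\sum_\gamma\gamma!\,|c_\gamma|^2$. For vectors and matrices of polynomials, we sum the squared norms of the entries. For this norm, multiplication by $\zeta_e$ is adjoint to $\partial_e$. Therefore
$$\langle\zeta_eP,\zeta_fQ\rangle=\delta_{ef}\langle P,Q\rangle+\langle\partial_fP,\partial_eQ\rangle,$$
and $\sum_e\|\partial_eP\|^2=j\|P\|^2$ when $P$ is homogeneous of degree $j$.

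Let $\chi$ be a vector of homogeneous polynomials of degree $j<k$, and put $\partial_{il}=\sum_e(E_e)_{il}\partial_e$. The first identity gives
$$\|(Z\chi)_i\|^2=\frac{\sigma^2}n\left(\|\chi\|^2+\|\chi_i\|^2\right)+\sum_{l,m}\langle\partial_{im}\chi_l,\partial_{il}\chi_m\rangle.$$
The last sum is at most $\sum_{l,m}\|\partial_{im}\chi_l\|^2$, and by the second identity these bounds add up over $i$ to $2\sigma^2j\|\chi\|^2/n$. Multiplying by $|z-x_i|^{-2}$ and summing over $i$, we get $\|RZ\chi\|\le q\|\chi\|$ for $z\in\Gamma_k$.

Finally, $Q=\mathrm{tr}(RZ)^k$ satisfies $\partial_eQ=k\,\mathrm{tr}(E_e(RZ)^{k-1}R)$. Bessel's inequality and the last bound, applied to each column, yield
$$k\|Q\|^2\le\frac{2\sigma^2k^2}n\left\|(RZ)^{k-1}R\right\|^2\le2k^2q^{2k}.$$
So $\|Q\|\le\sqrt{2k}\,q^k$, and $\|P_k\|\le q^k\int_{\Gamma_k}|g'|\,|dz|$. ■

**Lemma 2.** *(i) Assume $\sigma^2n^{-1}\sum_i(\theta-x_i)^{-2}\le\rho<1$, $4\sigma^2p^2\le(1-\rho)n$ and $0<u\le p$. Then, with $C$ depending only on $\rho$,*
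$$N\left(e^{p(\cdot-\theta)}\right)\le\frac Cn,\qquad N\left(e^{p(\cdot-\theta)}-e^{(p+u)(\cdot-\theta)}\right)\le\frac{Cu}{np}.$$

*(ii) For large $n$ and all $x_1,\dots,x_n\le\theta$, one has $N(g)\le Cn^{-1/2}$ when $g=g_{b,p}$ with $b\ge\theta-\sigma$ and $0<p\le2\ell_n$, and when $g=e^{v(\cdot-\theta)}$ with $0<v\le\sqrt{\ln n}$.*

**Proof of Lemma 2.** The contours below are unbounded on the left. The decay of $g'$ allows them to be closed at infinity.

(i) Choose $\phi\in(0,\pi/2)$ such that $q^2:=(1+\rho)/(2\cos^2\phi)<1$, and let
$$\Gamma_k=\left\{\theta+\sqrt k/p+se^{\pm i(\pi/2+\phi)}:s\ge0\right\}.$$
On $\Gamma_k$ we have $|z-x_i|\ge(\theta-x_i+\sqrt k/p)\cos\phi$, so Lemma 1 applies. For the first function, $\int_{\Gamma_k}|g'|\,|dz|=2e^{\sqrt k}/\sin\phi$. For the second one,
$$g'(z)=-\int_p^{p+u}(1+v(z-\theta))\,e^{v(z-\theta)}dv,$$
so $\int_{\Gamma_k}|g'|\,|dz|\le Ce^{3\sqrt k}u/p$. The series $\sum_kq^ke^{3\sqrt k}$ converges.

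(ii) Let $\Gamma_k$ be the set of points at distance $r_k=2\sigma\sqrt{1+2k/n}$ from $(-\infty,\theta]$. Lemma 1 applies with $q=1/2$. Note that
$$|\mathrm{Im}\sqrt\zeta|^2=(|\zeta|-\mathrm{Re}\,\zeta)/2\le\mathrm{dist}(\zeta,[0,\infty)).$$
For $z\in\Gamma_k$ and $\zeta=p(b-z)$, this gives
$$|\mathrm{Im}\sqrt\zeta|\le\sqrt{p(r_k+\sigma)}\le\frac{\ln n}2\left(1+\frac k{2n}\right).$$
The integral of $(1+|\zeta|)^{-2}$ along a convex curve is bounded by an absolute constant. By (8), $\int_{\Gamma_k}|g_{b,p}'|\,|dz|\le C\sqrt n\,n^{k/(4n)}$, and $n^{1/(4n)}<3/2$. For the exponential, $\int_{\Gamma_k}|g'|\,|dz|\le2+\pi vr_ke^{vr_k}\le Ce^{4\sigma v(1+k/n)}$. Summing over $k$ proves both bounds. ■

The next lemma is the key to the lower bound. Let $\Phi$ be a Borel function from the real symmetric matrices to $[-1,1]$, invariant under orthogonal conjugation. For $s>0$, put $H(s,M)=\mathbb E\,\Phi(M+\sqrt s\,W)$. The Gaussian kernel is proportional to $\exp(-n\,\mathrm{tr}(Y-M)^2/(4s))$, so $H(s,\cdot)$ extends to an entire function of a complex symmetric matrix. For $z\in\mathbb C$ and $B$ real symmetric of size $n-1$, set $u(s,z,B)=H(s,z\oplus B)$. The form of the kernel gives
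$$|u(s,z,B)|\le\exp\left(n(\mathrm{Im}\,z)^2/(4s)\right).\tag{11}$$
Above the threshold, this exponential bound can be replaced near $\theta$ by a polynomial one.

**Lemma 3.** *Assume $\sigma^2I(F)>1$. There exist $r,C>0$, depending only on $F$ and $\sigma$, with the following property. If the spectral distributions of nonrandom matrices $B=B^{(n)}$ converge weakly to $F$, then for large $n$, all $\Phi$ and all complex $z$ with $|z-\theta|\le2r$,*
$$|u(\sigma^2,z,B)|\le Cn^{1/8}.$$

**Proof of Lemma 3.** By Fatou's lemma, there exist $s_0\in(0,\sigma^2)$ and $r_0>0$ such that
$$s_0\int|w-x|^{-2}dF(x)>1\quad\text{whenever }|w-\theta|\le2r_0.\tag{12}$$
Put $\Delta=(\sigma^2-s_0)/2$ and $\Lambda=e^3/\Delta$. Let $|z-\theta|\le r_0$. By (11) and complex conjugation, we may assume $\mathrm{Im}\,z>n^{-1/2}$.

*Step 1: an equation for $u$.* Invariance gives $DH(M)[JM-MJ]=0$ for real antisymmetric $J$ and real $M$. By linearity and analyticity, this extends to complex $J$ and $M$. Differentiating in a direction $V$ yields
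$$D^2H(M)[V,JM-MJ]=-DH(M)[JV-VJ].$$
Take $M=z\oplus B$, $R=(z-B)^{-1}$ and
$$V=\begin{pmatrix}0&v^t\\v&0\end{pmatrix},\qquad J=\begin{pmatrix}0&-(Rv)^t\\Rv&0\end{pmatrix}.$$
Then $JM-MJ=V$, and the identity becomes
$$D^2H(M)[V,V]=2v^tRv\,\partial_zu-D_Bu[Rvv^t+vv^tR].$$
The heat equation reads $\partial_sH=\frac12\mathbb E\,D^2H[W,W]$. Splitting $W$ into independent blocks, with lower block $W_0$, we obtain
$$\partial_su=\frac1n\partial_z^2u+\frac12\mathbb E\,D_B^2u[W_0,W_0]+\frac{\mathrm{tr}R}n\,\partial_zu-\frac1nD_Bu[R].\tag{13}$$

*Step 2: a stochastic representation.* Let $B_t$ be the symmetric matrix Brownian motion started at $B$, with $B_t-B$ distributed as $\sqrt t\,W_0$. Let $\xi_t$ be an independent real Brownian motion with variance $2t/n$. Define
$$g_t(w)=\frac1n\mathrm{tr}(w-B_t)^{-1},\qquad z_t=z+\xi_t+\int_0^tg_s(z_s)\,ds.$$
Write $y_t=\mathrm{Im}\,z_t$, $R_t=(z_t-B_t)^{-1}$ and $\rho_t=n^{-1}\|R_t\|_{HS}^2$. Then $dy_t=-y_t\rho_t\,dt$. The process is well defined up to
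$$\tau=(s_0+\Delta)\wedge\inf\{t:y_t=n^{-1/2}\}.$$

Let $\mathcal E$ be the stochastic exponential of the complex martingale $m_t=-\frac12\int_0^t\mathrm{tr}(R_s\,dB_s)$. The covariation of $B_t$ and $m_t$ has derivative $-R_t/n$. By (13) and Itô's formula, $u(\sigma^2-t,z_t,B_t)\mathcal E_t$ is therefore a local martingale up to $\tau$. It is a martingale, since $u$ and $R_t$ are bounded there for fixed $n$. Moreover,
$$\langle\mathrm{Re}\,m\rangle_\tau+\langle\mathrm{Im}\,m\rangle_\tau=\frac12\int_0^\tau\rho_t\,dt=\frac12\ln\frac{y_0}{y_\tau},$$
so that
$$|\mathcal E_\tau|^2=\exp\left(2\,\mathrm{Re}\,m_\tau-2\langle\mathrm{Re}\,m\rangle_\tau\right)(y_0/y_\tau)^{1/2}.$$
Thus $\mathbb E|\mathcal E_\tau|^2\le Cn^{1/4}$. Since $\sigma^2-\tau\ge\Delta$, the Cauchy–Schwarz inequality and (11) give
$$|u(\sigma^2,z,B)|^2\le Cn^{1/4}\,\mathbb E\,e^{\Xi/2},\qquad\Xi:=ny_\tau^2/\Delta.\tag{14}$$
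It remains to bound this expectation.

*Step 3: the event $\mathcal B=\{\tau>s_0\text{ and }\rho_t<\Lambda\text{ for all }t\le s_0\}$ is exponentially unlikely.* We use the theorem of Pastur (1972); see also Pastur and Shcherbina (2011, Chapter 2). For $s\ge0$ and $\mathrm{Im}\,w>0$, the equation
$$\gamma=\int(w-s\gamma-x)^{-1}dF(x)$$
has a unique solution $\gamma_s(w)$ with negative imaginary part. The spectral distribution of $B_s$ converges weakly in probability to the probability law with Cauchy transform $\gamma_s$.

Fix $\varepsilon>0$ with $(3+s_0)\,\varepsilon\,e^{(\Lambda+2)s_0}\le r_0$, and let
$$D_n=\sup\left\{|g_s(w)-\gamma_s(w)|:\ s\le s_0,\ \mathrm{Im}\,w\ge\varepsilon\right\}.$$
For fixed $s$, the convergence is uniform in $w$, because the functions $x\mapsto(w-x)^{-1}$ are uniformly bounded and Lipschitz. Also
$$|g_s(w)-g_t(w)|\le\varepsilon^{-2}n^{-1/2}\|B_s-B_t\|_{HS},$$
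and Doob's inequality gives $\mathbb E\sup_{s\le t\le s+l}(n^{-1/2}\|B_t-B_s\|_{HS})^4\le Cl^2$. A finite grid in time then shows that $D_n\xrightarrow{\mathbb P}0$.

By the same Lipschitz bound, $D_n$ is $(C/n)$-Lipschitz in the Cameron–Martin norm of the underlying standard Brownian motion. Gaussian concentration, applied to $D_n$ and to $\xi$, provides $c_2>0$ depending only on $\varepsilon$ and $s_0$ such that, for large $n$, the event
$$\mathcal G=\Big\{D_n\le\varepsilon,\ \sup_{t\le s_0}|\xi_t|\le\varepsilon\Big\}$$
has probability at least $1-e^{-c_2n}$.

Suppose that both $\mathcal B$ and $\mathcal G$ occur. Put
$$w=z_{s_0}+i\varepsilon,\qquad\gamma=\gamma_{s_0}(w),\qquad w_s=w-(s_0-s)\gamma.$$
Then $\mathrm{Im}\,w_s\ge\mathrm{Im}\,w\ge\varepsilon$, and $\gamma_s(w_s)=\gamma$ by uniqueness. In particular $|\mathrm{Im}\,\gamma|=\mathrm{Im}\,w_0\int|w_0-x|^{-2}dF(x)$, while $\mathrm{Im}\,w_0>s_0|\mathrm{Im}\,\gamma|$. By (12), this forces $|w_0-\theta|>2r_0$.

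On the other hand,
$$\frac1n\left\|(w_s-B_s)^{-1}\right\|_{HS}^2=\frac{|\mathrm{Im}\,g_s(w_s)|}{\mathrm{Im}\,w_s}\le\frac{|\mathrm{Im}\,g_{s_0}(w)|+2\varepsilon}{\mathrm{Im}\,w}\le\rho_{s_0}+2\le\Lambda+2.$$
The resolvent identity and the Cauchy–Schwarz inequality give $|g_s(z_s)-\gamma|\le(\Lambda+2)|z_s-w_s|+\varepsilon$. Since
$$z_s-w_s=-i\varepsilon-(\xi_{s_0}-\xi_s)-\int_s^{s_0}(g_t(z_t)-\gamma)\,dt,$$
Gronwall's lemma yields $|z-w_0|\le(3+s_0)\,\varepsilon\,e^{(\Lambda+2)s_0}\le r_0$. Then $|w_0-\theta|\le2r_0$, a contradiction. Hence $\mathbb P(\mathcal B)\le e^{-c_2n}$.

*Step 4: the tail of $\Xi$ outside $\mathcal B$.* By Itô's formula, in which the leading drift terms cancel,
$$d\,g_t(z_t)=-\frac{\mathrm{tr}R_t^2}n\,d\xi_t+\frac1n\mathrm{tr}(R_t^2\,dB_t)+\frac3{n^2}\mathrm{tr}R_t^3\,dt.$$
Let $h_t=-\mathrm{Im}\,g_t(z_t)=y_t\rho_t$. The eigenvalues $\zeta_j$ of $R_t$ satisfy
$$\sum_j|\mathrm{Im}\,\zeta_j|=nh_t,\qquad|\mathrm{Im}\,\zeta_j^2|\le\frac{|\mathrm{Im}\,\zeta_j|}{y_t},\qquad|\mathrm{Im}\,\zeta_j^3|\le\frac{3|\mathrm{Im}\,\zeta_j|}{y_t^2}.$$
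Consequently, the martingale part of $\ln h_t$ has quadratic variation rate at most $4/(ny_t^2)$, and the drift of $\ln h_t$ is at least $-11/(ny_t^2)$.

Let $x>\max(22,1/\Delta)$, and let $\tau_1$ be the first time at which $\rho_t\ge\Lambda$. On $\mathcal B^c\cap\{\Xi>x\}$, we have $\tau=s_0+\Delta$ and $\tau_1\le s_0$. Since $y_t$ is positive and decreasing,
$$\int_{\tau_1}^{\tau_1+\Delta}h_t\,dt<y_{\tau_1}\le\frac{h_{\tau_1}}\Lambda\qquad\text{and}\qquad\int_{\tau_1}^{\tau_1+\Delta}\frac{dt}{ny_t^2}\le\frac1x.$$
The first inequality shows that $\ln(h_t/h_{\tau_1})<-3$ at some time in $[\tau_1,\tau_1+\Delta]$. By the second one, the martingale part started at $\tau_1$ is then below $-3+11/x\le-5/2$, while its quadratic variation is at most $4/x$. The exponential martingale inequality gives
$$\mathbb P(\mathcal B^c\cap\{\Xi>x\})\le e^{-25x/32}.$$
As $25/32>1/2$, we get $\mathbb E[e^{\Xi/2};\mathcal B^c]\le C$.

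Finally, choose $r$ with $2r\le r_0$ and $2r^2\le c_2\Delta$. If $|z-\theta|\le2r$, then $\Xi/2\le c_2n$, so $\mathbb E[e^{\Xi/2};\mathcal B]\le1$ by Step 3. The lemma follows from (14). ■

The last lemma is the polynomial inequality used to match moments in Theorem 4.

**Lemma 4.** *Let $r,\gamma>0$, $k\ge1$ and $h=r/(32k^2)$. Every real polynomial $P$ of degree at most $k$ satisfies*
$$\sup_{[0,h]}|P'|\le64\,h^{-1-\gamma}\int_h^r|P(t)|\,t^{\gamma-1}dt.$$

**Proof of Lemma 4.** Let $S$ be the polynomial of degree $k-1$ defined by $S(r\sin^2\phi)=\sin^2(k\phi)/(k\sin\phi)^2$. Then $S(0)=1$ and $0\le S(t)\le\min(1,32h/t)$ on $[0,r]$. Markov's inequality for polynomials gives $|S'|\le2k^2/r=1/(16h)$ on $[0,r]$, so $S\ge1/2$ on $[0,h]$.

Let $Q=PS$ and $M=\sup_{[0,r]}|Q|$. Markov's inequality also gives $|Q'|\le8k^2M/r=M/(4h)$. Thus $|Q|\ge M/2$ on a subinterval of $[0,r]$ of length $2h$, at least half of which lies in $[h,r]$. Since $h/t\le(t/h)^{\gamma-1}$ for $t\ge h$,
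$$\frac{Mh}2\le\int_h^r|Q(t)|\,dt\le32\,h^{1-\gamma}\int_h^r|P(t)|\,t^{\gamma-1}dt.$$
On $[0,h]$, we have $|P'|=|Q'/S-QS'/S^2|\le M/h$, and the result follows. ■
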